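\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\compute}[1]{\mathsf{compute}\,\{#1\}}
\newcommand{\hb}[1]{\mathrm{Hb}(#1)}
\newcommand{\hbv}[1]{\mathrm{Hb_v}(#1)}
\newcommand{\hbh}[1]{\mathrm{Hb_h}(#1)}
\newcommand{\vis}[1]{#1_{\mathrm{v}}}
\newcommand{\sm}[1]{\mathrm{SM}(#1)}
\newcommand{\compst}[1]{\mathrm{CompS}(#1)}
\newcommand{\len}[1]{\|#1\|}
\newcommand{\veq}{\equiv_{\mathrm{v}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ext}{\mathrm{Ext}}
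\newcommand{\wid}{\mathrm{wd}}
\newcommand{\eqt}{\mathrm{EQT}}
\newcommand{\dif}{\mathrm{DIF}}
\newcommand{\eqc}{\mathrm{EQC}}
\newcommand{\sns}{\mathrm{Tr_{SNS}}}
\newcommand{\smodels}{\textsc{smodels}}
\newcommand{\cl}[1]{\mathbf{#1}}
\newcommand{\CeP}{\mathbf{C_{=}P}}
\newcommand{\PiTwo}{\mathbf{\Pi}^{\mathrm{p}}_{2}}

\title{Translation-Based Verification of Visible Equivalence\\
without Enough Visible Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In answer set programming, two encodings of a problem are visibly
equivalent if their stable models can be paired so that paired models
agree on the visible atoms. Janhunen and Oikarinen reduce this question
to a search for stable models, provided that the programs have
\emph{enough visible atoms}: the hidden part must have exactly one stable
model for each interpretation of the visible atoms. We extend their
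theorem to all ground \smodels{} programs, at a cost governed by a
\emph{width}. The width is measured separately for each visible
interpretation, relative to a given set of hidden atoms whose exposure
would provide enough visible atoms. For a bound $k$, our translation takes
time $2^k$ times a polynomial and captures exactly the counter-examples of
width at most $k$. The earlier hypothesis gives width $0$, while constant
width already allows exponentially many stable models with one visible
part. A second translation, of linear length, reduces the unrestricted
problem to a comparison of two model counts and shows that it is
$\CeP$-complete. We also determine the limits of the method for two
families of hypotheses. Unless the polynomial hierarchy collapses, a set
of permitted model counts for the hidden part admits a polynomial
translation into stable model search only if it is a singleton, and a
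minor-closed class of hidden graphs admits one only if its treewidth is
bounded. Both conditions are sufficient.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), the solutions of a problem are
represented by the stable models of a logic program. An encoding is
usually revised many times, and its auxiliary atoms change along the way.
Successive versions should therefore be compared on a designated set of
\emph{visible} atoms. \emph{Visible equivalence} \cite{J06}, written
$P\veq Q$, asks for a bijection between the stable models of $P$ and $Q$
that preserves their visible parts. In particular, it preserves the number
of solutions.

Janhunen and Oikarinen \cite{JO07} show that an answer set solver can
verify this relation. Their main theorem gives a program $\eqt(P,Q)$ that
has a stable model if and only if some stable model of $P$ has no
counterpart in $Q$. The theorem assumes that $Q$ has \emph{enough visible
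atoms} (EVA), a condition that leaves the hidden atoms no freedom once the
visible ones are fixed. If both programs satisfy it, then verifying
$P\veq Q$ is $\cl{coNP}$-complete.

The method has since been carried over to program modules \cite{OJ09}, to
disjunctive programs \cite{JOTW09}, and to a visible form of strong
equivalence \cite{BJN20}. To our knowledge, all these translations retain
the EVA assumption. Unrestricted hidden atoms are treated in work on
projected answer sets \cite{ETW05}, but projection discards the number of
models. For $\veq$ itself, the unrestricted problem is known to involve
counting \cite{JO07,OJ08,JOTW09}, and we know of no exact classification.
Recognizing the EVA property was also left unclassified in \cite{JO07},
where it is shown to be $\cl{coNP}$-hard and in $\PiTwo$.

In this article we remove the EVA assumption. The key idea is to replace
the copy of the hidden part in $\eqt(P,Q)$ by a subprogram that counts the
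stable models having a given visible part. This subprogram guesses a tree
decomposition after the visible atoms have been fixed, so different
visible interpretations may use different decompositions. The relevant
width is defined relative to a given \emph{backdoor}, i.e., a set of
hidden atoms whose exposure would yield the EVA property. The set of all
hidden atoms always qualifies. Our main theorem (Theorem~\ref{thm:main})
gives a translation, computable in time $2^k$ times a polynomial, that
finds precisely the counter-examples of width at most $k$. Thus the
conclusions of \cite{JO07}, which concern width $0$, hold up to
logarithmic width.

For arbitrary programs we give a translation of linear length in which a
designated atom is true in exactly half of the stable models if and only
if $P\veq Q$. It follows that the general problem is complete for the
exact counting class $\CeP$. We then classify the hypotheses that restrict
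only the number of stable models of the hidden part, and those that
confine its graph to a minor-closed class. Finally, we show that
recognizing the EVA property is not in $\cl{coNP}$ unless the polynomial
hierarchy $\cl{PH}$ collapses, and is not $\cl{NP}$-hard unless
$\PiTwo\subseteq\cl{PP}$.

Several of our tools are established ones. Apart from \cite{JO07}, the
closest precedent for the main theorem is due to de Haan and Szeider
\cite{HS14}, who reduce $\exists\forall$-formulas to satisfiability when
the universal part has small treewidth. Their parameter is measured on the
unevaluated formula, and their problem involves no counting. Backdoors and
treewidth in ASP are studied, e.g., in \cite{FS15,FHMW17,H22}. We use
Janhunen's level numbers \cite{J06}, the signed factorization of a
disjunction \cite{DG03}, and bucket elimination \cite{D99}. Summing
squares is the standard way to close $\CeP$ under universal quantification
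(cf.\ \cite{Tor91,FFK94}), and our use of unique satisfiability follows
\cite{VV86,CKR95}.

The article proceeds as follows. Section~\ref{sec:programs} fixes the
syntax and semantics. Section~\ref{sec:equivalence} reviews visible
equivalence and introduces width. The translations are presented in
Section~\ref{sec:translation}, and their consequences for complexity in
Section~\ref{sec:complexity}. Section~\ref{sec:extensions} treats richer
languages, and Section~\ref{sec:conclusion} concludes. The more technical
proofs are collected in Appendix~\ref{app:proofs}.

\section{Programs and Stable Model Semantics}
\label{sec:programs}

We work with the ground language of the \smodels{} system \cite{SNS02}, as
in \cite{JO07}.

\begin{definition}
\emph{Weight rules}, \emph{choice rules}, and \emph{compute statements}
have the forms
\[
h\IF w\leq\set{A=W_A,\naf B=W_B},\qquad
\set{H}\IF A,\naf B,\qquad
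\compute{A,\naf B}.
\]
Here $h$ is an atom, $A$, $B$, and $H$ are sets of atoms, and the bound
$w$ and the weights $w_a$ and $w_b$ of the body literals are natural
numbers. An \emph{\smodels{} program} $P$ is a finite set of such
expressions over a finite Herbrand base $\hb{P}$, which is partitioned
into a visible part $\hbv{P}$ and a hidden part $\hbh{P}$.
\end{definition}

Basic rules $h\IF A,\naf B$ and constraint rules $h\IF c\,\set{A,\naf B}$
are weight rules with unit weights and with the bounds $|A|+|B|$ and $c$.
We write $\len{P}$ for the length of $P$ including its Herbrand base,
$\compst{P}$ for the set of literals in its compute statements, and
$\vis{N}$ for $N\cap\hbv{P}$. Except where linear length is claimed, we
split each choice rule into one rule per head atom. The \emph{rules for} a
set $S$ of atoms are those with a head in $S$.

\begin{definition}
Let $L,N\subseteq\hb{P}$. Under $N$, a weight rule \emph{fires at} $L$ if
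\[
w\leq\sum_{a\in A\cap L}w_a+\sum_{b\in B\setminus N}w_b,
\]
and a choice rule $\set{h}\IF A,\naf B$ fires at $L$ if $A\subseteq L$,
$B\cap N=\emptyset$, and $h\in N$. Let $\T_N(L)$ be the set of heads of
the rules that fire at $L$. We call $N$ \emph{stable on}
$S\subseteq\hb{P}$ if $N\cap S$ is the least fixpoint of the monotone
operator
\begin{equation}\label{eq:operator}
L\mapsto \T_N\bigl(L\cup(N\setminus S)\bigr)\cap S \qquad (L\subseteq S).
\end{equation}
A \emph{stable model} of $P$ is an interpretation that is stable on
$\hb{P}$ and satisfies $\compst{P}$. The set of stable models is $\sm{P}$.
\end{definition}

Since $\T_N$ is the immediate consequence operator of the reduct $P^N$,
this is the usual semantics. Stability on $S$ can be tested in polynomial
time, and it depends only on the atoms that belong to $S$ or occur in the
rules for $S$. The \emph{positive dependency graph} has an edge from the
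head of each rule to each of its positive body atoms. Its strongly
connected components are called the \emph{components} of $P$. The next
lemma is a form of the module theorem \cite{OJ08}; a proof is included in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:local}
Let $N,S\subseteq\hb{P}$.
\begin{enumerate}
\item[(a)] If $N$ is stable on $S$, then it is stable on every subset of $S$.
\item[(b)] If $S$ is a union of components and $N$ is stable on each of
them, then $N$ is stable on $S$.
\item[(c)] Deleting rules that do not fire at $N$ under $N$ does not
affect whether $N$ is stable on $S$.
\end{enumerate}
\end{lemma}

We build programs in \emph{layers} \cite{LT94}: the atoms are partitioned
into a sequence of sets, and the rules for a layer mention no later layer.
Each component then lies within a layer. By Lemma~\ref{lem:local}, the
stable models are obtained by choosing a stable extension to each layer in
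turn and checking the compute statements. In particular, a Boolean circuit
can be added to a program by writing each NOR gate as $g\IF\naf a,\naf b$
with a new atom $g$, and the constant true as a fact. Every gate is a
layer with exactly one stable extension. We use freely that a
polynomial-time function on inputs of a given length has a circuit
constructible in polynomial time.

\section{Notions of Equivalence}
\label{sec:equivalence}

We first restate visible equivalence and the result to be improved in
terms of two counting functions. We then introduce the measure that
replaces the EVA property.

\subsection{Visible Equivalence}

\begin{definition}
For $I\subseteq\hbv{P}$, let
\begin{align*}
\mu_P(I)&=|\set{N\in\sm{P}\mid \vis{N}=I}|,\\
\eta_P(I)&=|\set{N\subseteq\hb{P}\mid \vis{N}=I
            \text{ and $N$ is stable on }\hbh{P}}|.
\end{align*}
Programs $P$ and $Q$ are \emph{visibly equivalent}, $P\veq Q$, if
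$\hbv{P}=\hbv{Q}$ and $\mu_P=\mu_Q$. An interpretation $I$ with
$\mu_P(I)\neq\mu_Q(I)$ is a \emph{counter-example}. The program $P$ has
\emph{enough visible atoms} if $\eta_P(I)=1$ for all $I$, and it is
\emph{separable} if $\mu_P(I)\leq 1$ for all $I$.
\end{definition}

These definitions agree with those of \cite{JO07}. Indeed, a bijection
preserving visible parts exists exactly when $\mu_P=\mu_Q$, and
$\eta_P(I)$ is the number of stable models of the hidden part
$P_{\mathrm{h}}/I$ defined there. Lemma~\ref{lem:local}(a) gives
$\mu_P\leq\eta_P$. From now on, the programs being compared have a common
visible base $V$.

\begin{theorem}[Janhunen and Oikarinen \cite{JO07}]\label{thm:old}
There is a polynomial-time translation $\eqt$ with the following property.
If $Q$ has enough visible atoms, then $\eqt(P,Q)$ has a stable model if
and only if $\mu_Q(\vis{M})=0$ for some $M\in\sm{P}$. If both programs
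have enough visible atoms, then $P\veq Q$ if and only if neither
$\eqt(P,Q)$ nor $\eqt(Q,P)$ has a stable model.
\end{theorem}

\begin{example}\label{ex:running}
Let $n\geq2$, and let $V$ consist of $f$ and the atoms $e_{ij}=e_{ji}$ for
distinct $i,j\in\set{1,\ldots,n}$. The atoms $x_1,\ldots,x_n$ and $g$ are
hidden. Both $P_n$ and $Q_n$ contain
\[
\set{e_{ij}}.\qquad \set{x_i}.\qquad
f\IF 3\,\set{e_{ij}\mid j\neq i}.\qquad \compute{\naf f,\naf g}.
\]
In addition, $P_n$ has the rules $g\IF e_{ij},x_i,x_j$, and $Q_n$ has the
rules $g\IF e_{ij},\naf x_i,\naf x_j$. Both programs select a graph of
maximum degree at most two. The former adds a hidden independent set and
the latter a hidden vertex cover, so complementation shows $P_n\veq Q_n$.
Theorem~\ref{thm:old} does not apply, as $\eta_{P_n}=\eta_{Q_n}=2^n$.
Making the atoms $x_i$ visible would provide enough visible atoms, but it
would also destroy the equivalence.
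\end{example}

\subsection{Programs Having Small Width}

Although hidden atoms cannot be exposed in the comparison, they can be
exposed while computing $\mu_Q$.

\begin{definition}
A set $X\subseteq\hbh{Q}$ is a \emph{backdoor} of $Q$ if $Q$ has enough
visible atoms when its visible base is changed to $V\cup X$. Put
$D=\hbh{Q}\setminus X$. For $I\subseteq V$ and $J\subseteq X$, we write
$\ext(I,J)$ for the unique interpretation that is stable on $D$ and whose
restriction to $V\cup X$ is $I\cup J$.
\end{definition}

The set $\hbh{Q}$ is always a backdoor, and $\emptyset$ is one exactly
when $Q$ has enough visible atoms. By Lemma~\ref{lem:local}(a),
\begin{equation}\label{eq:mu}
\mu_Q(I)=|\set{J\subseteq X\mid \ext(I,J)\in\sm{Q}}|.
\end{equation}
Our aim is to write this number as a sum of products of local terms.

Fix $I$. The program $Q|_I$ is obtained from $Q$ by deleting each choice
rule with a visible body literal false in $I$, and each weight rule whose
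bound exceeds the total weight of its hidden literals and of its visible
literals true in $I$. By Lemma~\ref{lem:local}(c), this does not affect
the stability on any set of an interpretation with visible part $I$. In
the rest of this section, rules, components, and $\T_N$ refer to $Q|_I$.

\begin{definition}
We associate a set $\delta(a)\subseteq X$ with every atom $a$. Put
$\delta(a)=\emptyset$ for $a\in V$ and $\delta(a)=\set{a}$ for $a\in X$.
For $a\in D$, consider the graph on $D$ with edges from heads to positive
and negative body atoms. Let $D_a$ consist of $a$ and the atoms reachable
from it. Call $D_a$ \emph{stratified} if there is no choice rule for $D_a$
and no cycle in $D_a$ uses a negative body occurrence. In that case
$\delta(a)$ consists of the atoms of $X$ occurring in the rules for $D_a$.
Otherwise $\delta(a)=X$.

For a rule $r$, let $\delta(r)$ be the union of the sets $\delta(a)$ over
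its head and body atoms. For a component $S$, let $\delta(S)$ be the union
of the sets $\delta(a)$ with $a\in S$ and the sets $\delta(r)$ of the
rules for $S$.
\end{definition}

\begin{lemma}\label{lem:delta}
For fixed $I$, whether $a\in\ext(I,J)$ depends only on $J\cap\delta(a)$.
\end{lemma}

Thus stability on a component $S$ is a function of the atoms in
$\delta(S)$. This set may be large even if each rule is short, as happens
for $\set{g}$ in Example~\ref{ex:running}. We therefore allow a component
to be \emph{opened}, which splits its test into one term per atom and one
per rule. Below, $[\varphi]$ is $1$ if the condition $\varphi$ holds and
$0$ otherwise.

\begin{definition}\label{def:factors}
Let $O$ be a union of components. The Boolean \emph{variables} are the
atoms of $X$ and, for each atom $a$ of a component $S\subseteq O$, a new
variable $z_a$ and the $\lceil\log_2|S|\rceil$ bits of a number $t_a$. (If
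$|S|=1$, then $t_a=0$.) Given an assignment to the variables, let $J$ be
the set of true atoms in $X$, let $N=\ext(I,J)$, and put
$N^S_i=N\setminus\set{b\in S\mid t_b\geq i}$. The \emph{factors} and their
\emph{scopes} are the following.
\begin{enumerate}
\item For each literal $l\in\compst{Q}$ on an atom $a$, the factor
$[N\models l]$ with scope $\delta(a)$.
\item For each component $S$ outside $O$, the factor
$[N\text{ is stable on }S]$ with scope $\delta(S)$.
\item For each $a\in O$, the factor
\[
F_a=[a\in N\text{ or }t_a=0]\cdot\bigl(1-z_a-z_a[a\in N]\bigr),
\]
whose scope consists of $\delta(a)$, $z_a$, and the bits of $t_a$.
\item For each rule $r$ whose head $a$ lies in a component $S\subseteq O$,
the factor $F_r=(1-q_r)(1-z_ap_r)$, where
\begin{align*}
p_r&=[r\text{ fires at }N^S_{t_a}],\\
q_r&=[a\notin N\text{ and $r$ fires at }N]
     +[a\in N,\ t_a>0,\text{ and $r$ fires at }N^S_{t_a-1}],
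\end{align*}
and firing is under $N$. Its scope consists of $\delta(r)$, $z_a$, the
bits of $t_a$, and the bits of $t_b$ for the positive body atoms $b\in S$
of $r$.
\end{enumerate}
\end{definition}

Every factor takes values in $\set{-1,0,1}$ and, by
Lemma~\ref{lem:delta}, depends only on its scope. Intuitively, $t_a$ is
the stage at which $a$ is derived, and summing over $z_a$ subtracts the
cases in which no rule supports $a$. Lemma~\ref{lem:delta} and the next
proposition are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:factor}
For every choice of $O$, the number $\mu_Q(I)$ is the sum, over all
assignments to the variables, of the product of all factors.
\end{proposition}

\begin{definition}\label{def:width}
A \emph{$k$-decomposition} at $I$ consists of a union $O$ of components
and a tree whose nodes carry \emph{bags} of at most $k$ variables. Each
variable must occur in a nonempty connected set of nodes, and each scope
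must be contained in a bag. We call $I$ \emph{dead} if, for $O=\emptyset$,
some factor with empty scope is $0$. The \emph{width} $\wid(Q,X,I)$ is $0$
if $I$ is dead, and otherwise it is the least $k$ for which there is a
$k$-decomposition at $I$. Finally, $\wid(Q,X)=\max_I\wid(Q,X,I)$.
\end{definition}

\begin{example}
In Example~\ref{ex:running}, let $X$ contain all hidden atoms. An
interpretation $I$ is dead if it contains $f$ or describes a graph with a
vertex of degree at least three. Otherwise take $O=\set{g}$. The nonempty
scopes are $\set{x_i}$, $\set{g}$, $\set{g,z_g}$, and
$\set{g,z_g,x_i,x_j}$ for $e_{ij}\in I$. The graph described by $I$ has
treewidth at most two, so both programs have width at most $5$. It matters
here that the decomposition may depend on $I$: before evaluation, any two
of the atoms $x_1,\ldots,x_n$ share a rule.
\end{example}

Width can also be bounded in terms of an ordinary graph. The vertices of
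the \emph{hidden graph} $G(Q,I)$ are the atoms of those components of
$Q|_I$ that contain a hidden atom or the head of a rule with a hidden body
atom. Two vertices are adjacent if they occur together in a rule of $Q|_I$
whose head is a vertex.

\begin{proposition}\label{prop:bounds}
Let $Q$ be an \smodels{} program.
\begin{enumerate}
\item[(a)] Every backdoor $X$ satisfies $\wid(Q,X)\leq|X|$. In particular,
$\wid(Q,\emptyset)=0$ if $Q$ has enough visible atoms.
\item[(b)] If $G(Q,I)$ has treewidth at most $w$ and the components of
$Q|_I$ have at most $s\geq1$ atoms, then
$\wid(Q,\hbh{Q},I)\leq(w+1)(2+\lceil\log_2 s\rceil)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take $O=\emptyset$ and the single bag $X$. For (b), let $O$ be
the vertex set of $G(Q,I)$. The factors of the other components have empty
scopes. In a tree decomposition of $G(Q,I)$, replace each vertex $a$ by
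$z_a$, the bits of $t_a$, and $a$ itself if it is hidden. The variables of
any scope come from a clique of $G(Q,I)$, and every clique lies in a bag.
\end{proof}

\section{Translation-Based Verification}
\label{sec:translation}

This section presents two methods. The first looks for stable models, as
Theorem~\ref{thm:old} does, and its cost depends on the width. The second
counts stable models and has linear length for all programs.

\subsection{Searching for Counter-Examples}

\begin{definition}
A \emph{counter} for $Q$ is a program $C$ over $V$ and new atoms that has
no rules for $V$. Some of the new atoms are designated as the bits of an
\emph{output} number. A \emph{run} on $I\subseteq V$ is a stable model of
$C$ extended by the atoms of $I$ as facts. We require every run on $I$ to
have output $\mu_Q(I)$. The counter \emph{covers} $I$ if it has a run on
$I$.
\end{definition}

\begin{proposition}\label{prop:counter}
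Given $Q$, a backdoor $X$ of $Q$, and $k\geq0$, one can compute in time
$2^k\len{Q}^{O(1)}$ a counter for $Q$ that covers exactly those $I$ for
which $\wid(Q,X,I)\leq k$.
\end{proposition}

The construction is given in Appendix~\ref{app:proofs}. It follows four
steps.
\begin{enumerate}
\item Guess a $k$-decomposition at $I$.
\item Colour the variables with $k$ colours so that no bag repeats a colour.
\item For each of the $2^k$ truth assignments to the colours, obtain the
corresponding $\ext(I,J)$ from one copy of the rules for $D$.
\item Evaluate the sum in Proposition~\ref{prop:factor}, using tables
indexed by these $2^k$ assignments.
\end{enumerate}
The colours allow one fixed set of rules to serve every decomposition. The
copies in the third step are needed because the EVA property gives no
evident way of computing $\ext(I,J)$ in polynomial time.

\begin{definition}\label{def:translation}
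Let $C_P$ and $C_Q$ be counters for $P$ and $Q$. We assume that their new
atoms are distinct from each other and from those of $P$, and that their
outputs $o_1,\ldots,o_m$ and $o'_1,\ldots,o'_m$ have been padded to equal
length. With a new atom $d$, define
\begin{align*}
\mathrm{Miss}(P,C_Q)={}&P\cup C_Q\cup
  \set{\compute{\naf o'_1,\ldots,\naf o'_m}},\\
\mathrm{Differ}(C_P,C_Q)={}&\set{\set{a}.\mid a\in V}\cup C_P\cup C_Q\\
 &\cup\set{d\IF o_i,\naf o'_i.\ \ d\IF o'_i,\naf o_i.\mid 1\leq i\leq m}
  \cup\set{\compute{d}}.
\end{align*}
For the counters of Proposition~\ref{prop:counter}, we denote these
programs by $\eqt_k(P,Q)$ and $\dif_k(P,Q)$, leaving the backdoors
implicit.
\end{definition}

\begin{lemma}\label{lem:compose}
A set $M\subseteq\hb{P}$ is the restriction of a stable model of
$\mathrm{Miss}(P,C_Q)$ if and only if $M\in\sm{P}$, the counter $C_Q$
covers $\vis{M}$, and $\mu_Q(\vis{M})=0$. A set $I\subseteq V$ is the
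restriction of a stable model of $\mathrm{Differ}(C_P,C_Q)$ if and only if
both counters cover $I$ and $\mu_P(I)\neq\mu_Q(I)$.
\end{lemma}

\begin{proof}
The first program has two layers, namely $\hb{P}$ and the new atoms of
$C_Q$. Hence a stable model of $P\cup C_Q$ is precisely the union of some
$M\in\sm{P}$ and a run on $\vis{M}$. The added compute statement holds
exactly when the output $\mu_Q(\vis{M})$ is zero. The layers of the second
program are $V$, the new atoms of $C_P$, those of $C_Q$, and $\set{d}$.
The first layer admits every $I$, and the next two supply a run of each
counter on $I$. The atom $d$ is derived exactly when the outputs differ.
\end{proof}

Proposition~\ref{prop:counter} and Lemma~\ref{lem:compose} together give
our main theorem.

\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be \smodels{} programs with visible base $V$, given with
backdoors $Y$ and $X$, respectively, and let $k\geq0$. The programs
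$\eqt_k(P,Q)$ and $\dif_k(P,Q)$ can be computed in time
$2^k(\len{P}+\len{Q})^{O(1)}$, and the following hold.
\begin{enumerate}
\item The restrictions to $\hb{P}$ of the stable models of $\eqt_k(P,Q)$
are exactly the models $M\in\sm{P}$ such that $\wid(Q,X,\vis{M})\leq k$
and no $N\in\sm{Q}$ satisfies $\vis{N}=\vis{M}$.
\item The restrictions to $V$ of the stable models of $\dif_k(P,Q)$ are
exactly the counter-examples $I$ such that $\wid(P,Y,I)\leq k$ and
$\wid(Q,X,I)\leq k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
If $\wid(Q,X)\leq k$, then $\eqt_k(P,Q)$ has a stable model if and only if
$\mu_Q(\vis{M})=0$ for some $M\in\sm{P}$. If also $\wid(P,Y)\leq k$, then
$P\veq Q$ if and only if $\dif_k(P,Q)$ has no stable model.
\end{corollary}

With empty backdoors and $k=0$ we recover the assertion of
Theorem~\ref{thm:old}, although the translation of \cite{JO07} is shorter
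in that case. At the other extreme, taking all hidden atoms as backdoors
requires no assumption on the programs. Then every reported
counter-example is genuine for every $k$, and all counter-examples are
captured once $k$ reaches the widths of the programs. For
Example~\ref{ex:running}, $k=5$ suffices for all $n$.

Counters also allow the number one in the EVA property to be replaced by
any other known number.

\begin{proposition}\label{prop:constant}
Given $Q$ and a number $c$ such that $\eta_Q(I)=c$ for all $I$, a counter
for $Q$ covering every $I$ can be computed in time polynomial in
$\len{Q}+c$.
\end{proposition}

\begin{proof}
Take $c$ copies of the rules for $\hbh{Q}$, with the hidden atoms renamed
apart. Given $I$, each copy selects an interpretation that has visible
part $I$ and is stable on $\hbh{Q}$. A circuit and a compute statement
require the selections to be pairwise distinct. This requirement can be
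met, and it forces all $c$ such interpretations to be listed. A further
circuit outputs the number of stable models of $Q$ in the list, which is
$\mu_Q(I)$ by Lemma~\ref{lem:local}(a).
\end{proof}

\subsection{Comparing Two Model Counts}

For arbitrary programs, we merge the $2^{|V|}$ equations
$\mu_P(I)=\mu_Q(I)$ into one. To \emph{guard} a choice rule by a literal,
add the literal to its body. To guard a weight rule whose weights sum to
$W$, add the literal with weight $W+1$ and raise the bound by $W+1$. A
guarded rule behaves as before if its guard is true, and cannot fire
otherwise.

\begin{definition}
Let $s$, $f$, $d$, and $e$ be new atoms, and let $\bar l$ denote the
complement of a literal $l$. The program $U$ contains
\begin{enumerate}
\item the choice rule $\set{s}$;
\item the rules of $P$ guarded by $s$ and the rules of $Q$ guarded by $\naf s$;
\item a rule $f\IF s,\bar l$ for each $l\in\compst{P}$ and a rule
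$f\IF\naf s,\bar l$ for each $l\in\compst{Q}$; and
\item the single compute statement $\compute{\naf f}$.
\end{enumerate}
The translation $\eqc(P,Q)$ consists of two disjoint copies $U^\circ$ and
$U^\bullet$ of $U$, the rules $d\IF a^\circ,\naf a^\bullet$ and
$d\IF a^\bullet,\naf a^\circ$ for each $a\in V$, the rules
$e\IF s^\circ,s^\bullet$ and $e\IF\naf s^\circ,\naf s^\bullet$, and the
statement $\compute{\naf d}$.
\end{definition}

The length of $\eqc(P,Q)$ is linear in $\len{P}+\len{Q}$.

\begin{theorem}\label{thm:count}
Let $P$ and $Q$ be any \smodels{} programs with visible base $V$. Let
$n^+$ and $n^-$ be the numbers of stable models of $\eqc(P,Q)$ with and
without $e$. Then
\[
n^+-n^-=\sum_{I\subseteq V}\bigl(\mu_P(I)-\mu_Q(I)\bigr)^2 .
\]
In particular, $P\veq Q$ if and only if $n^+=n^-$.
\end{theorem}

\begin{proof}
The layers of $U$ are $\set{s}$, $\hb{P}\cup\hb{Q}$, and $\set{f}$. If $s$
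is true, only the rules of $P$ are active in the middle layer, and $f$ is
derived exactly when $\compst{P}$ is violated. If $s$ is false, the same
holds for $Q$. Thus $\sm{U}$ is the disjoint union of
$\set{M\cup\set{s}\mid M\in\sm{P}}$ and $\sm{Q}$.

The stable models of $\eqc(P,Q)$ correspond bijectively to the ordered
pairs of stable models of $U$ that agree on $V$. The atom $e$ is true when
both members of the pair give $s$ the same value. Hence
$n^+=\sum_I(\mu_P(I)^2+\mu_Q(I)^2)$ and $n^-=2\sum_I\mu_P(I)\mu_Q(I)$.
\end{proof}

Adding the same compute statement over $V$ to both programs restricts the
sum to the interpretations that satisfy it. So if $P\not\veq Q$, then
$|V|$ further comparisons determine a counter-example, one atom at a time.

\section{Computational Complexity Revisited}
\label{sec:complexity}

We now examine how far polynomial translations into stable model search
can reach. As in \cite{JO07}, $\cl{EQV}$ is the problem of deciding
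$P\veq Q$, and $\cl{IMPR}$ is that of deciding whether $\mu_Q(\vis{M})>0$
for all $M\in\sm{P}$. Restrictions to classes of programs are understood
as promises on the input. Reductions are polynomial-time many-one
reductions. The existence of a stable model is $\cl{NP}$-complete
\cite{SNS02}. Hence a problem is in $\cl{coNP}$ exactly when a
polynomial-time translation maps its positive instances to programs
without stable models, and its negative instances to programs with one.

\subsection{Arbitrary Programs}

The class $\CeP$ consists of the languages $\set{x\mid f(x)=g(x)}$ with
$f,g\in\#\cl{P}$, and it is contained in $\cl{PP}$ \cite{FFK94}. We have
$\cl{PP}\subseteq\cl{NP}^{\CeP}$ \cite{Tor91} and
$\cl{PH}\subseteq\cl{P}^{\cl{PP}}$ \cite{Toda91}. Therefore no $\CeP$-hard
problem belongs to $\cl{PH}$ unless the hierarchy collapses.

\begin{theorem}\label{thm:cep}
$\cl{EQV}$ is $\CeP$-complete. Hardness holds even for programs that have
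no visible atoms and a planar hidden graph.
\end{theorem}

\begin{proof}
The numbers $n^+$ and $n^-$ in Theorem~\ref{thm:count} are $\#\cl{P}$
functions of the input, which gives membership. For hardness, let
$f,g\in\#\cl{P}$. There is a parsimonious reduction from 3SAT to its
restriction to formulas with planar incidence graphs
\cite[Theorem~3.2]{HMRS98}. Together with the parsimonious Cook--Levin
reduction, it maps $x$ to two such formulas with $f(x)$ and $g(x)$ models.
Represent each formula by a choice rule $\set{y}$ for every variable $y$,
a rule $c\IF y$ or $c\IF\naf y$ for every positive or negative occurrence
of $y$ in a clause $c$, and $\compute{c}$ for every clause. Hide all
atoms. The stable models correspond bijectively to the models of the
formula, and the hidden graph is its incidence graph. The two programs are
visibly equivalent exactly when $f(x)=g(x)$.
\end{proof}

The new part of this theorem is the upper bound. The connection with
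comparing model counts is observed in \cite{JO07}, and that comparison is
known to be $\CeP$-complete; see, e.g., \cite{M24}.

\begin{corollary}\label{cor:minor}
Let $\mathcal{G}$ be a nonempty minor-closed class of graphs. Restrict
$\cl{EQV}$ to programs whose hidden graphs all belong to $\mathcal{G}$.
This problem is $\cl{coNP}$-complete if $\mathcal{G}$ has bounded
treewidth, and it is $\CeP$-complete otherwise.
\end{corollary}

\begin{proof}
In the first case, Proposition~\ref{prop:bounds}(b) bounds the width
logarithmically in the input length, so Corollary~\ref{cor:main} gives a
polynomial translation. The problem is $\cl{coNP}$-hard already without
hidden atoms \cite{JO07}, and then the hidden graphs have no vertices. In
the second case, $\mathcal{G}$ contains every planar graph \cite{RS86},
and Theorem~\ref{thm:cep} applies.
\end{proof}

\subsection{Relaxing the Property of Having Enough Visible Atoms}

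For a set $K$ of natural numbers, let $\mathcal{C}_K$ be the class of
programs $P$ such that $\eta_P(I)\in K$ for all $I$. The EVA property is
the case $K=\set{1}$. We need two preparations.

Let $C(x,y)$ and $C'(x,y)$ be circuits with output gates $o$ and $o'$. The
program $R(C,C')$ consists of a choice rule for each input, the rules for
the gates, the rule $f\IF\naf o,\naf f$, and $\compute{o'}$. Only the
inputs $x$ are visible. All components are singletons. The layer $\set{f}$
has one stable extension if $o$ is true and none otherwise. Thus
Lemma~\ref{lem:local} gives, for $R=R(C,C')$,
\begin{equation}\label{eq:gadget}
\eta_R(I)=|\set{y\mid C(I,y)=1}|,\qquad
\mu_R(I)=|\set{y\mid C(I,y)=C'(I,y)=1}|.
\end{equation}
We write $\top$ for a circuit that accepts every input, and $\#\varphi$
for the number of models of a formula $\varphi$. The second preparation is
a standard consequence of the isolation lemma.

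\begin{lemma}\label{lem:vv}
Suppose that a language $L\in\cl{NP}$ contains every formula $\varphi$
with $\#\varphi=0$ and none with $\#\varphi=1$. Then $\cl{PH}$ collapses
to its second level.
\end{lemma}

\begin{proof}
The randomized reduction of Valiant and Vazirani \cite{VV86} preserves
unsatisfiability. It maps a satisfiable formula with $n$ variables to a
uniquely satisfiable one with probability $\Omega(1/n)$. Apply it
independently $O(n)$ times, and ask for certificates that all results lie
in $L$. These always exist for an unsatisfiable input, and they exist with
probability at most $1/3$ for a satisfiable one. Hence
$\cl{coNP}\subseteq\cl{AM}$, which implies the collapse \cite{BHZ87}.
\end{proof}

\begin{theorem}\label{thm:spectrum}
Fix $K$, and restrict $\cl{EQV}$ and $\cl{IMPR}$ to programs in
$\mathcal{C}_K$.
\begin{enumerate}
\item If $K=\set{c}$ with $c\geq1$, then both problems are
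$\cl{coNP}$-complete.
\item If $K$ has at least two elements, then neither problem is in
$\cl{coNP}$, unless $\cl{PH}$ collapses to its second level.
\item If $K$ is finite, then $\cl{EQV}$ is in $\PiTwo$.
\item If an element $\kappa\geq2^n$ of $K$ can be computed in time
polynomial in $n$, then $\cl{EQV}$ is $\CeP$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Membership follows from Proposition~\ref{prop:constant} and
Lemma~\ref{lem:compose}. For hardness, take a program $P_0$ without hidden
atoms. Add a disjoint program $R(C,\top)$ without visible atoms, where $C$
accepts exactly $c$ inputs, and call the result $P$. Let $Q$ be $P$
extended by $\compute{a,\naf a}$ for some atom $a$ of $P$. Both programs
are in $\mathcal{C}_K$. They form a positive instance of either problem
exactly when $P_0$ has no stable model.

(2) Fix $a<b$ in $K$. Given a formula $\varphi(y)$, consider circuits
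whose inputs are $y$ and a binary number $j$ with enough bits to represent
$b$. All inputs are hidden. Let $C$ accept if $j<a$ and $y$ is the zero
vector, or if $a\leq j<b$ and $\varphi(y)$ holds. Let $C'$ accept if
$j\geq a$. By (\ref{eq:gadget}), the program $Q_\varphi=R(C,C')$ satisfies
\[
\eta_{Q_\varphi}(\emptyset)=a+(b-a)\,\#\varphi,\qquad
\mu_{Q_\varphi}(\emptyset)=(b-a)\,\#\varphi .
\]
So $Q_\varphi\in\mathcal{C}_K$ whenever $\#\varphi\leq1$. Let $P=Q_\psi$
for a fixed formula $\psi$ with one model. For both problems, the pair
$(P,Q_\varphi)$ is a positive instance if $\#\varphi=1$ and a negative
instance if $\#\varphi=0$. Membership of either problem in $\cl{coNP}$
would thus give a language as in Lemma~\ref{lem:vv}.

(3) The functions $\mu_P$ and $\mu_Q$ are bounded by $\max K$. To refute
equivalence, guess $I$, a number $j\leq\max K$, and $j$ distinct stable
models of one program with visible part $I$. Then check universally that
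the other program does not have $j$ such models.

(4) Given a formula $\varphi$ with $n$ variables, compute $\kappa$. Let
$C$ accept the binary numbers $j<\kappa$, and let $C'$ accept the numbers
$j<2^n$ that encode models of $\varphi$. With all inputs hidden, $R(C,C')$
lies in $\mathcal{C}_K$ and has $\#\varphi$ stable models. Apply this to
the two formulas in the proof of Theorem~\ref{thm:cep}. Membership follows
from that theorem.
\end{proof}

The remaining singleton $K=\set{0}$ is trivial, as its programs have no
stable models. For $K=\set{0,1}$, the program $P$ in the proof of (2) has
enough visible atoms, and $Q_\varphi$ is separable when $\#\varphi\leq1$.
Janhunen and Oikarinen argue informally that separability is too weak for
their method. We now see that, unless $\cl{PH}$ collapses, it is too weak
for every polynomial translation into stable model search, even if one of
the programs keeps the EVA property.

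The construction also indicates what an improvement of the factor $2^k$
would entail. Let $C$ be a circuit with $n$ inputs, all hidden. These
inputs form a backdoor of $Q=R(\top,C)$, so the width is at most $n$. If
$P$ is the empty program, then its stable model lacks a counterpart in $Q$
exactly when $C$ is unsatisfiable. A stable model can be checked in nearly
linear time. Thus replacing $2^k$ by $2^{\varepsilon k}$, for a constant
$\varepsilon<1$, in the first part of Corollary~\ref{cor:main} would give
nondeterministic refutations of arbitrary circuits in time
$2^{\varepsilon n}\len{C}^{O(1)}$. By Williams \cite{W13}, this would
imply $\cl{NEXP}\not\subseteq\cl{P}/\mathrm{poly}$.

Finally, we return to the problem $\cl{EVA}$ of recognizing programs with
enough visible atoms. Let $\forall\exists!\cl{SAT}$ be the set of circuits
$C(x,y)$ that accept exactly one $y$ for every $x$.

\begin{theorem}\label{thm:eva}
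The problems $\cl{EVA}$ and $\forall\exists!\cl{SAT}$ reduce to each other
and belong to $\CeP\cap\PiTwo$. If $\cl{EVA}\in\cl{coNP}$, then $\cl{PH}$
collapses to its second level. If $\cl{EVA}$ is $\cl{NP}$-hard, then it is
$\PiTwo$-complete and $\PiTwo\subseteq\CeP\subseteq\cl{PP}$.
\end{theorem}

\begin{proof}
A circuit testing stability on $\hbh{P}$ reduces $\cl{EVA}$ to
$\forall\exists!\cl{SAT}$. By (\ref{eq:gadget}), the map
$C\mapsto R(C,\top)$ is a reduction in the other direction. Membership in
$\PiTwo$ is \cite[Proposition~4.14]{JO07}. Moreover,
$C\in\forall\exists!\cl{SAT}$ exactly when $R(C,\top)$ is visibly
equivalent to the program consisting of the choice rules for $x$.
Theorem~\ref{thm:cep} thus gives membership in $\CeP$.

If $\cl{EVA}\in\cl{coNP}$, then taking $x$ empty shows that
$\set{\varphi\mid\#\varphi\neq1}$ is in $\cl{NP}$, and Lemma~\ref{lem:vv}
applies.

Suppose that $\rho$ reduces satisfiability to $\forall\exists!\cl{SAT}$,
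and consider a sentence $\forall v\exists w\,\varphi(v,w)$. Construct a
circuit with universal inputs $(v,x)$ and further inputs $y$, where $x$
and $y$ have sufficient polynomial length. It computes the circuit
$\rho(\varphi(v,\cdot))$, evaluates it on prefixes of $x$ and $y$ of the
appropriate lengths, and requires the unused bits of $y$ to be zero. The
new circuit is in $\forall\exists!\cl{SAT}$ exactly when the sentence is
true. Hence $\cl{EVA}$ is $\PiTwo$-hard, and the inclusions follow.
\end{proof}

The inclusion $\PiTwo\subseteq\cl{PP}$ fails relative to an oracle
\cite{B94}. Theorem~\ref{thm:eva} is therefore evidence that $\cl{EVA}$ is
complete for neither of the two classes between which it is placed in
\cite{JO07}.

\section{Weight Constraint Programs and Other Extensions}
\label{sec:extensions}

Weight constraint programs allow lower and upper bounds in both heads and
bodies of rules. They are mapped to \smodels{} programs by a
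polynomial-time translation $\sns$ \cite{SNS02}. We use two results of
\cite[Section~6]{JO07}: every weight constraint program satisfies
$P\veq\sns(P)$, and $\sns(P)$ has enough visible atoms if $P$ has no
hidden atoms. The verification result derived there is limited to programs
without hidden atoms. This restriction can now be lifted.

\begin{corollary}
Let $P$ and $Q$ be weight constraint programs with the same visible base
and at most $h$ hidden atoms each. Then the following are equivalent.
\begin{enumerate}
\item $P\veq Q$.
\item The program $\dif_h(\sns(P),\sns(Q))$, formed with the backdoors
$\hbh{P}$ and $\hbh{Q}$, has no stable model.
\item Exactly half of the stable models of $\eqc(\sns(P),\sns(Q))$
contain $e$.
\end{enumerate}
\end{corollary}

\begin{proof}
The rules of $\sns(P)$ do not depend on which atoms of $P$ are visible.
Hence the second quoted result shows that $\hbh{P}$ is a backdoor of
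$\sns(P)$, and likewise for $Q$. Now combine the first quoted result with
Proposition~\ref{prop:bounds}(a), Corollary~\ref{cor:main}, and
Theorem~\ref{thm:count}.
\end{proof}

If randomization is allowed, the counting method also covers disjunctive
programs and the comparison of optimal models under minimize statements.
In both cases, model checking belongs to $\cl{coNP}$.

\begin{corollary}
Consider a semantics that assigns to each program a set of subsets of its
Herbrand base, with model checking in $\cl{PH}$. Visible equivalence under
this semantics reduces to $\cl{EQV}$ by a randomized polynomial-time
many-one reduction with error probability at most $1/3$.
\end{corollary}

\begin{proof}
The sums $\sum_I(\mu_P(I)^2+\mu_Q(I)^2)$ and $2\sum_I\mu_P(I)\mu_Q(I)$
count labelled pairs of models, and such pairs can be recognized in
$\cl{PH}$. So the problem belongs to $\CeP^{\cl{PH}}$. Toda and Ogiwara
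\cite{TO92} prove that $\CeP^{\cl{PH}}\subseteq\cl{BP}\cdot\CeP$, and
Theorem~\ref{thm:cep} completes the reduction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have extended the translation-based verification of visible equivalence
beyond programs with enough visible atoms. Given backdoors, a search for
stable models captures all counter-examples of width at most $k$, at a
cost of $2^k$ times a polynomial. Without restrictions the problem is
$\CeP$-complete, and a linear translation reduces it to comparing two
model counts. Corollary~\ref{cor:minor} and Theorem~\ref{thm:spectrum}
locate the boundary of polynomial translations into stable model search
for two families of hypotheses, assuming that $\cl{PH}$ does not collapse.

Several questions remain.
\begin{itemize}
\item The translations have not been implemented. Our counters use generic
circuits, and a practical tool would need direct encodings of their tables.
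\item The scope of a rule includes all backdoor atoms on which its body
depends. It would be useful to open long weight rules in the way that
components are opened.
\item Logarithmic width is sufficient but not necessary for a polynomial
translation, since any efficient counter can be used in
Lemma~\ref{lem:compose}. Other sources of counters deserve study.
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
A set is the least fixpoint of a monotone operator exactly when it is
closed under the operator and none of its proper subsets is closed. Write
the proper subsets of $N\cap S$ as $(N\cap S)\setminus Z$. Applied to
(\ref{eq:operator}), the criterion says that $N$ is stable on $S$ if and
only if
\begin{enumerate}
\item[(i)] $\T_N(N)\cap S\subseteq N$, and
\item[(ii)] every nonempty $Z\subseteq N\cap S$ meets $\T_N(N\setminus Z)$.
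\end{enumerate}
Both conditions pass to subsets of $S$, which proves (a). They involve
$\T_N(L)$ only for $L\subseteq N$. A rule that does not fire at $N$ fires
at no such $L$, which proves (c).

For (b), condition (i) is immediate. Let $Z\subseteq N\cap S$ be nonempty.
Choose a component $S'$ that meets $Z$ and from which no other component
meeting $Z$ is reachable. By (ii) for $S'$, some rule with a head in
$Z\cap S'$ fires at $N\setminus(Z\cap S')$. By the choice of $S'$, none of
its positive body atoms lies in $Z\setminus S'$. So it also fires at
$N\setminus Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
The claim is immediate unless $a\in D$ and $D_a$ is stratified. In that
case, let $J$ and $J'$ agree on $\delta(a)$, and put $N=\ext(I,J)$ and
$N'=\ext(I,J')$. We show that $N$ and $N'$ agree on each strongly
connected component $E$ of the graph on $D_a$, assuming that they agree on
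the other such components reachable from $E$.

The rules for $E$ are weight rules, and atoms of $E$ occur in their bodies
only positively. Their other body atoms lie in $V$, in $\delta(a)$, or in
components already treated. Hence the operator (\ref{eq:operator}) for $E$
is the same for $N$ and $N'$. Both interpretations are stable on $E$ by
Lemma~\ref{lem:local}(a) and (c). Thus $N\cap E=N'\cap E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Fix $J$, and let $N=\ext(I,J)$. Consider a component $S\subseteq O$. Call
the numbers $(t_a)_{a\in S}$ \emph{correct at} $a\in S$ if one of the
following holds:
\begin{itemize}
\item $a\notin N$, $t_a=0$, and $a\notin\T_N(N)$;
\item $a\in N$, $a\in\T_N(N^S_{t_a})$, and either $t_a=0$ or
$a\notin\T_N(N^S_{t_a-1})$.
\end{itemize}
With $r$ ranging over the rules with head $a$, we have
\begin{equation}\label{eq:z}
\sum_{z_a\in\set{0,1}}F_a\prod_rF_r=
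[a\in N\text{ or }t_a=0]\cdot\prod_r(1-q_r)\cdot
\Bigl(1-[a\in N]\prod_r(1-p_r)\Bigr).
\end{equation}
The right-hand side is $1$ if the numbers are correct at $a$, and $0$
otherwise.

\medskip\noindent\textbf{Claim.} If $N$ is stable on $S$, then exactly one
choice of numbers is correct at all atoms of $S$. Otherwise none is.
\medskip

Let $L_0=\emptyset$, and let $L_{i+1}$ be the image of $L_i$ under
(\ref{eq:operator}). Suppose that the numbers are correct everywhere. The
first alternative gives $\T_N(N)\cap S\subseteq N$. We show by induction
that $L_i=N^S_i\cap S$. For $i=0$ both sets are empty. If the equation
holds for $i$, then $L_{i+1}=\T_N(N^S_i)\cap S\subseteq N$. Let
$a\in N\cap S$. If $t_a\leq i$, then
$a\in\T_N(N^S_{t_a})\subseteq\T_N(N^S_i)$. If $t_a>i$, then $a$ is not in
$\T_N(N^S_{t_a-1})$, which contains $\T_N(N^S_i)$. So the equation holds
for $i+1$. For large $i$ it shows that $N$ is stable on $S$. It also
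determines the numbers: $t_a=0$ for $a\notin N$, and otherwise $t_a$ is
the index $i$ with $a\in L_{i+1}\setminus L_i$.

Conversely, let $N$ be stable on $S$, and define the numbers in this way.
They are smaller than $|S|$, so they fit into the available bits, and
$L_i=N^S_i\cap S$ for all $i$. Correctness at $a\in N$ is then the
statement $a\in L_{t_a+1}\setminus L_{t_a}$. Correctness at $a\notin N$
holds because $N\cap S$ is a fixpoint. This proves the claim.

Each $z_a$ occurs only in the factors displayed in (\ref{eq:z}), and the
numbers of $S$ occur only in the factors of the atoms of $S$ and of the
rules for $S$. Summing the product of these factors over the new variables
of $S$ therefore gives $[N\text{ is stable on }S]$. Do this for all
components in $O$, and multiply by the remaining factors. By
Lemma~\ref{lem:local}, the result is $[N\in\sm{Q}]$. Summing over $J$
gives $\mu_Q(I)$ by (\ref{eq:mu}).
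\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By Proposition~\ref{prop:bounds}(a), we may replace $k$ by $\min(k,|X|)$.
Throughout the proof, ``polynomial'' means polynomial in $\len{Q}$, with a
degree independent of $k$. The numbers of variables and factors are
polynomially bounded for all $I$ and $O$. If a $k$-decomposition has $m$
variables, then contracting the edges between nested bags leaves at most
$m+1$ nodes. So it suffices to consider decompositions encoded by strings
$\pi$ of one fixed polynomial length. Given $I$ and $\pi$, we can compute
$Q|_I$ and all scopes, and test whether $\pi$ is a $k$-decomposition at
$I$, in polynomial time. We first describe a computation for a valid
$\pi$, and then express it by rules.

\medskip\noindent\textbf{Elimination.}
Root the tree, and call the highest node containing a variable its
\emph{top}. List the variables as $y_1,\ldots,y_m$ by nonincreasing depth
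of their tops. Let $B_i$ be the bag at the top of $y_i$. We maintain a
list of functions with scopes, initially the factors. Step $i$ removes the
sublist $\mathcal{F}_i$ of functions whose scopes contain $y_i$, and
inserts
\[
G_i=\sum_{y_i\in\set{0,1}}\ \prod_{F\in\mathcal{F}_i}F
\quad\text{with scope}\quad B_i\cap\set{y_{i+1},\ldots,y_m}.
\]

Before step $i$, each scope in the list is contained in a bag and in
$\set{y_i,\ldots,y_m}$. We check that the scope of each
$F\in\mathcal{F}_i$ is contained in $B_i$. Let $y_j$ belong to this scope,
and take a node whose bag contains the scope. The tops of $y_i$ and $y_j$
lie on the path from this node to the root, and the top of $y_j$ is no
deeper than that of $y_i$. By connectedness, $y_j\in B_i$. It follows that
$G_i$ depends only on its declared scope.

By distributivity, each step preserves the sum, over the remaining
variables, of the product of the list. After step $m$, all functions are
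constants, and their product is $\mu_Q(I)$ by
Proposition~\ref{prop:factor}. Each $G_i$ is a sum of products of factors
over the assignments to a subset of the variables. Hence $|G_i|\leq2^m$,
and polynomially many bits suffice for all values. The lists
$\mathcal{F}_i$ are determined by the scopes, so they can be computed from
$I$ and $\pi$ in polynomial time.

\medskip\noindent\textbf{Tables.}
Colour the variables with $1,\ldots,k$ from the root downwards. At its
top, a variable receives a colour not yet used in that bag. The variables
of a bag that were coloured higher up all occur in the parent bag. Hence,
by induction, no bag repeats a colour.

For $u\in\set{0,1}^k$, let $\sigma_u$ be the assignment that gives the
value $u_c$ to every variable of colour $c$. Let $J_u\subseteq X$ be the
set of atoms that it makes true. Suppose that $y_i$ has colour $c$, and
let $u^0$ and $u^1$ result from $u$ by setting its $c$th entry to $0$ and
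$1$. Since $y_i$ is the only variable of colour $c$ in $B_i$,
\begin{equation}\label{eq:table}
G_i(\sigma_u)=\prod_{F\in\mathcal{F}_i}F(\sigma_{u^0})
             +\prod_{F\in\mathcal{F}_i}F(\sigma_{u^1}).
\end{equation}
Thus the elimination needs the values of each function only at the $2^k$
assignments $\sigma_u$.

\medskip\noindent\textbf{Rules.}
The counter consists of the following groups of layers.
\begin{enumerate}
\item Choice rules select the bits of $\pi$.
\item For each $u$, a circuit reads $I$ and $\pi$ and represents $J_u$ by
new atoms $a^u$, $a\in X$. If $\pi$ is invalid, it takes $J_u=\emptyset$.
\item For each $u$, there is a copy of the rules of $Q$ for $D$ in which
every hidden atom $a$ is renamed $a^u$. Since $X$ is a backdoor, the layer
$\set{a^u\mid a\in D}$ has exactly one stable extension. Together with $I$
and $J_u$, it represents $N_u=\ext(I,J_u)$.
\item For each $u$, a circuit computes the values of all factors at
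$\sigma_u$ from $I$, $\pi$, and $N_u$.
\item For each $i$ up to the polynomial bound on $m$, and for each $u$, a
circuit computes $G_i(\sigma_u)$ by (\ref{eq:table}). It reads $I$, $\pi$,
and the values of the factors and of $G_1,\ldots,G_{i-1}$ at the $k+1$
indices within Hamming distance one of $u$. Unused entries, and all table
entries for an invalid $\pi$, are set to zero.
\item A final circuit tests whether $I$ is dead. By Lemma~\ref{lem:delta},
it can use $N_{0\ldots0}$ to evaluate the factors with empty scope for
$O=\emptyset$. If $I$ is dead or $\pi$ is invalid, it outputs $0$.
Otherwise it outputs the product of the final list at $\sigma_{0\ldots0}$.
It derives an atom $\mathit{ok}$ exactly when $I$ is dead or $\pi$ is
valid. The only compute statement is $\compute{\mathit{ok}}$.
\end{enumerate}

Given $I$ and $\pi$, every later layer has exactly one stable extension.
So there is a run on $I$ exactly when $I$ is dead or has a
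$k$-decomposition, that is, when $\wid(Q,X,I)\leq k$. If $I$ is dead, then
$\mu_Q(I)=0$ by Proposition~\ref{prop:factor}, and the output is correct.
In every other run $\pi$ is valid, and the output is $\mu_Q(I)$ by the
elimination argument.

Finally, each circuit computes a polynomial-time function of polynomially
many bits, with $u$ and $i$ built in as constants. The number of circuits
and copies is $2^k$ times a polynomial, and their connections do not
depend on $I$ or $\pi$. This gives the time bound.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{B94} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy.
\emph{Computational Complexity} 4, 1994.

\bibitem{BJN20} J.~Bomanson, T.~Janhunen, and I.~Niemel\"a. Applying
visible strong equivalence in answer-set program transformations.
\emph{ACM Transactions on Computational Logic} 21, 2020.

\bibitem{BHZ87} R.~Boppana, J.~H{\aa}stad, and S.~Zachos. Does co-NP have
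short interactive proofs? \emph{Information Processing Letters} 25, 1987.

\bibitem{CKR95} R.~Chang, J.~Kadin, and P.~Rohatgi. On unique
satisfiability and the threshold behavior of randomized reductions.
\emph{Journal of Computer and System Sciences} 50, 1995.

\bibitem{D99} R.~Dechter. Bucket elimination: A unifying framework for
reasoning. \emph{Artificial Intelligence} 113, 1999.

\bibitem{DG03} F.~J. D\'{\i}ez and S.~F. Gal\'an. Efficient computation
for the noisy MAX. \emph{International Journal of Intelligent Systems} 18,
2003.

\bibitem{ETW05} T.~Eiter, H.~Tompits, and S.~Woltran. On solution
correspondences in answer-set programming. In \emph{Proc.\ IJCAI}, 2005.

\bibitem{FFK94} S.~Fenner, L.~Fortnow, and S.~Kurtz. Gap-definable
counting classes. \emph{Journal of Computer and System Sciences} 48, 1994.

\bibitem{FHMW17} J.~K. Fichte, M.~Hecher, M.~Morak, and S.~Woltran. Answer
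set solving with bounded treewidth revisited. In \emph{Proc.\ LPNMR}, 2017.

\bibitem{FS15} J.~K. Fichte and S.~Szeider. Backdoors to tractable answer
set programming. \emph{Artificial Intelligence} 220, 2015.

\bibitem{HS14} R.~de Haan and S.~Szeider. Fixed-parameter tractable
reductions to SAT. In \emph{Proc.\ SAT}, 2014.

\bibitem{H22} M.~Hecher. Treewidth-aware reductions of normal ASP to SAT
-- Is normal ASP harder than SAT after all? \emph{Artificial Intelligence}
304, 2022.

\bibitem{HMRS98} H.~B. Hunt III, M.~V. Marathe, V.~Radhakrishnan, and
R.~E. Stearns. The complexity of planar counting problems. \emph{SIAM
Journal on Computing} 27, 1998. arXiv:cs/9809017.

\bibitem{J06} T.~Janhunen. Some (in)translatability results for normal
logic programs and propositional theories. \emph{Journal of Applied
Non-Classical Logics} 16, 2006.

\bibitem{JO07} T.~Janhunen and E.~Oikarinen. Automated verification of
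weak equivalence within the \smodels{} system. \emph{Theory and Practice
of Logic Programming} 7, 2007. arXiv:cs/0608099.

\bibitem{JOTW09} T.~Janhunen, E.~Oikarinen, H.~Tompits, and S.~Woltran.
Modularity aspects of disjunctive stable models. \emph{Journal of
Artificial Intelligence Research} 35, 2009.

\bibitem{LT94} V.~Lifschitz and H.~Turner. Splitting a logic program. In
\emph{Proc.\ ICLP}, 1994.

\bibitem{M24} P.~Mitosek. Constructing $\mathrm{NP}^{\#\mathrm{P}}$-complete
problems and $\#\mathrm{P}$-hardness of circuit extraction in phase-free
ZH. arXiv:2404.10913, 2024.

\bibitem{OJ08} E.~Oikarinen and T.~Janhunen. Achieving compositionality of
the stable model semantics for \smodels{} programs. \emph{Theory and
Practice of Logic Programming} 8, 2008.

\bibitem{OJ09} E.~Oikarinen and T.~Janhunen. A translation-based approach
to the verification of modular equivalence. \emph{Journal of Logic and
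Computation} 19, 2009.

\bibitem{RS86} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding
a planar graph. \emph{Journal of Combinatorial Theory, Series B} 41, 1986.

\bibitem{SNS02} P.~Simons, I.~Niemel\"a, and T.~Soininen. Extending and
implementing the stable model semantics. \emph{Artificial Intelligence}
138, 2002.

\bibitem{Toda91} S.~Toda. PP is as hard as the polynomial-time hierarchy.
\emph{SIAM Journal on Computing} 20, 1991.

\bibitem{TO92} S.~Toda and M.~Ogiwara. Counting classes are at least as
hard as the polynomial-time hierarchy. \emph{SIAM Journal on Computing}
21, 1992.

\bibitem{Tor91} J.~Tor\'an. Complexity classes defined by counting
quantifiers. \emph{Journal of the ACM} 38, 1991.

\bibitem{VV86} L.~G. Valiant and V.~V. Vazirani. NP is as easy as
detecting unique solutions. \emph{Theoretical Computer Science} 47, 1986.

\bibitem{W13} R.~Williams. Improving exhaustive search implies
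superpolynomial lower bounds. \emph{SIAM Journal on Computing} 42, 2013.

\end{thebibliography}
\end{document}
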